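\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{rem}[prop]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Prob}{\mathbb{P}}

\title{A sharp lower bound for the number of convolutional image atoms in function space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of atoms needed to synthesize an image is studied in the function space model of Chambolle, Holler and Pock, with Radon measures as coefficient images and square integrable atoms. With $\rho$ the volume ratio of the image domain and the atom domain, $\lfloor\rho\rfloor+1$ atoms are shown to suffice for every $L^2$ image. The main result is a lower bound that matches this count, up to one atom if $\rho$ is an integer, and that holds up to the critical smoothness. A periodic stationary Gaussian texture with radially non-increasing spectrum almost surely needs one atom if its Fourier amplitudes are summable, and at least $\rho$ atoms otherwise. In the plane, one atom suffices for every $C^{1,\alpha}$ image, while a Baire-generic $C^1$ image needs at least $\rho$. As a consequence, on normalized images of bandwidth $\Lambda$ in dimension $d$, the worst-case gap between the unconstrained $k$-atom prior and its convex relaxation is of order $\Lambda^{d/2}$ for $k<\rho$ and bounded for $k>\rho$. Finally, a disk is synthesized exactly from two atoms of arbitrarily small support.
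\end{abstract}

\section{Introduction}

Many data-adaptive methods in image processing assume that an image is built from shifted copies of a few small patterns. In the convolutional lasso model \cite{Zeiler,Wohlberg}, the image is written as $u=\sum_{i=1}^k c_i*p_i$ with coefficient images $c_i$ and atoms $p_i$. Since the atoms are learned from the data, the assumption has content only if their number $k$ is small.

Chambolle, Holler and Pock \cite{CHP} formulated this model in function space, with an image domain $\Omega\subset\R^d$, measures $c_i$, and atoms supported in a smaller domain $\Sigma$. They computed its convex relaxation, observed that it no longer depends on $k$, and added a nuclear norm to penalize the number of atoms. They also pointed out two apparent limitations. The nuclear norm excludes singular coefficient images, which suggests looking for better priors \cite[Remark 5]{CHP}. Further, as atoms are not rotated, they expected even a disk to need infinitely many of them \cite[Section 2.2]{CHP}. Both points depend on a basic question: which images can be written with $k$ atoms?

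The goal of this work is to give sharp answers for atoms in $L^2(\Sigma)$, the case on which the final model of \cite{CHP} is built. Let $\rho=|\Omega|/|\Sigma|$. Any number $k>\rho$ of atoms suffices for all images, regardless of the shape of the domains. Below this value, one might expect the required number to decrease gradually as images get smoother. We show that it jumps instead. For periodic stationary Gaussian textures with radially non-increasing spectrum, it is almost surely one if the Fourier amplitudes are summable, and at least $\rho$ if they are not. In the plane, the same jump separates $C^{1,\alpha}$ images from generic $C^1$ images. For squares with side lengths in the ratio $128:15$, as in the experiments of \cite{CHP}, a generic $C^1$ image thus needs exactly $73$ atoms, and no $L^2$ image needs more.

This limits possible improvements of \cite{CHP}. Without the optional moment constraints, the nuclear norm prior turns out to be equivalent to the norm of the Fourier algebra. Among the Gaussian textures above, it is therefore already finite on all those that need fewer than $\rho$ atoms. For non-summable power-law spectra, it also attains the same approximation rate as the non-convex model with any $k<\rho$. The plain convex relaxation, in contrast, has an unbounded gap for every $k<\rho$. The absence of rotations is less restrictive than expected: two atoms suffice for a disk, however small $\Sigma$ is.

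Regarding existing literature, the closest works concern Hilbert space penalties on both factors. For discrete signals, such penalties induce the Fourier $\ell^1$ norm when kernels have full size \cite{Gunasekar}, and for short kernels on a cyclic group one channel is as good as many \cite{Jagadeesan}. In function space they force images to be continuous \cite{Habring}. Our description of the nuclear norm prior is a counterpart of these results. It follows quickly from Bang's sign argument \cite{Bang}, which Nazarov \cite{Nazarov} introduced into the study of Fourier coefficients. The number of summands also appears in the factorization of test functions, where finitely many convolutions suffice and, for $d\geq2$, a single one does not \cite{RST,DM}. That obstruction concerns identities on all of $\R^d$ and is absent here. For sparse and low-rank matrices, limitations of convex penalties are known in terms of numbers of measurements \cite{Oymak}.

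We are not aware of an earlier lower bound on the number of atoms with measure-valued coefficients, and this bound is our main contribution. Its proof combines a dimension count in the spirit of Landau \cite{Landau}, a sampled square function as in \cite{FJ}, and Warren's method for lower bounds in nonlinear approximation \cite{Warren}.

\subsection{Outline of the paper}

Section \ref{sec:setting} introduces the priors and explains the main idea. Section \ref{sec:upper} contains the general upper bounds. In Section \ref{sec:lower} we prove the lower bound and draw consequences for the convex models. Section \ref{sec:disk}, which can be read independently, treats the disk. The classical results that we use are stated in an appendix.

\section{Counting image atoms}\label{sec:setting}

\subsection{The priors}

Let $\Omega,\Sigma\subset\R^d$ be bounded Lipschitz domains, let $\rho=|\Omega|/|\Sigma|$, and let $\Omega_\Sigma=\Omega-\Sigma$ be the set of positions at which an atom meets the image. Images, atoms and coefficient images are real unless stated otherwise, and the latter two are extended by zero. For $k\in\N=\{1,2,\ldots\}$ and $u\in L^2(\Omega)$, the convolutional lasso prior is
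\[
N_k(u)=\inf\Big\{\sum_{i=1}^k\|c_i\|_\M\|p_i\|_2 \;\Big|\; c_i\in\M(\Omega_\Sigma),\ p_i\in L^2(\Sigma),\ u=\sum_{i=1}^kc_i*p_i\text{ in }\Omega\Big\},
\]
where $\M$ denotes finite Radon measures and $\inf\emptyset=\infty$. The \emph{number of atoms} of $u$ is
\[
\kappa(u)=\min\{k\in\N\mid N_k(u)<\infty\}.
\]
The model in \cite{CHP} also allows finitely many linear constraints on the atoms. We omit them, and show in Remark \ref{rem:constraints} that none of our bounds on $\kappa$ is affected.

Let $\hat K$ be the linear operator on the projective tensor product $\M(\Omega_\Sigma)\otimes_\pi L^2(\Sigma)$ with $\hat K(c\otimes p)=(c*p)|_\Omega$, and let $\|\cdot\|_\pi$ be the norm of this space. By \cite[Lemma 4]{CHP}, the convex, lower semi-continuous relaxation of each $N_k$ is
\[
N^{**}(u)=\inf\{\|C\|_\pi\mid \hat KC=u\}.
\]
Young's inequality gives $\|u\|_2\leq N^{**}(u)\leq N_k(u)$. The nuclear norm prior of \cite{CHP} is, for $\nu\in(0,1)$,
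\[
N_\nu(u)=\inf\Big\{\nu\|C\|_\pi+(1-\nu)\sum_i\phi(\sigma_i(C))\;\Big|\; C\in L^2(\Omega_\Sigma)\otimes_\pi L^2(\Sigma),\ \hat KC=u\Big\},
\]
where $\sigma_i(C)$ are the singular values. We assume that $\eta t\leq\phi(t)\leq t$ for some $\eta>0$. This covers both potentials used in the experiments of \cite{CHP}, namely $\phi(t)=t$ and the semi-convex one.

A dilation leaves $\rho$ and $\kappa$ unchanged and alters the priors by bounded factors. We therefore assume $\overline\Omega,\overline\Sigma\subset(-\frac14,\frac14)^d$ and regard all domains as subsets of $\T^d=\R^d/\Z^d$. For $c\in\M(\T^d)$ and $p\in L^2(\Sigma)$, the periodic convolution $c*p$ agrees in $\Omega$ with the Euclidean convolution of $c|_{\Omega_\Sigma}$ and $p$. Hence we may use coefficient images on $\T^d$. Priors of functions on $\T^d$ are understood as priors of their restrictions to $\Omega$.

We write $e_n(x)=e^{2\pi i n\cdot x}$ and $\hat\mu(n)=\int e_{-n}\,d\mu$, and $|x|$ is the distance of $x\in\T^d$ to the origin. The symbols $\lesssim$ and $\asymp$ denote inequality and equivalence up to positive constants that depend only on the domains and on fixed parameters such as $k$, $\nu$ and $\eta$.

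\subsection{A parameter counting perspective}

Our results on $\kappa$ are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Image & Number of atoms & Proposition\\
\midrule
any $u\in L^2(\Omega)$ & $\kappa\leq\lfloor\rho\rfloor+1$ & \ref{prop:volume}\\
any $u$ with $N_\nu(u)<\infty$ & $\kappa=1$ & \ref{prop:one}\\
Gaussian texture \eqref{eq:texture}, summable amplitudes & $\kappa=1$ a.s. & \ref{prop:gauss}\\
Gaussian texture \eqref{eq:texture}, non-summable amplitudes & $\kappa\geq\rho$ a.s. & \ref{prop:gauss}\\
generic $u\in C^1(\overline\Omega)$, $d=2$ & $\kappa\geq\rho$ & \ref{prop:c1}\\
characteristic function of a ball in $\Omega$ & $\kappa\leq2$ & \ref{prop:ball}\\
\bottomrule
\end{tabular}
\end{center}

The value $\rho$ is suggested by counting parameters. At resolution $2^{-j}$, an image has about $|\Omega|2^{jd}$ degrees of freedom and $k$ atoms have about $k|\Sigma|2^{jd}$. By itself this proves nothing, since a single coefficient image already has more degrees of freedom than the image.

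The finite mass of the coefficient images repairs the count. At each scale, a measure splits into a part that occupies a small fraction of the pixels and a remainder whose $L^2$ norms are square summable over the scales. The first part adds few parameters. The second part, convolved with an $L^2$ atom, contributes summable Fourier coefficients. Thus, up to an error in $\ell^1$, the Fourier coefficients of an image with $k<\rho$ atoms lie on sets whose codimension is proportional to the dimension. Random coefficients stay far from such sets.

\section{Upper bounds}\label{sec:upper}

\subsection{Arbitrary images}

Covering $\Omega$ by translates of $\Sigma$ shows that $\kappa$ is bounded. To reach the volume ratio, we use the familiar fact that generic Toeplitz matrices have no vanishing minors, in the following form.

\begin{lem}\label{lem:toeplitz}
Let $I\subset\Z^d$ and $J\subset\{1,\ldots,k\}\times\Z^d$ be finite sets of the same size. Then $\det(t_{i,x-y})_{x\in I,\,(i,y)\in J}$ is a non-zero polynomial in the variables $t_{i,z}$.
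\end{lem}
\begin{proof}
We use induction on the size, the empty determinant being $1$. Fix an index $i$ that occurs in $J$. In the lexicographic order, let $x^*$ be the largest element of $I$ and let $y^*$ be the smallest $y$ with $(i,y)\in J$. The variable $t_{i,x^*-y^*}$ occurs in exactly one entry of the matrix. Its coefficient in the determinant is, up to sign, a smaller determinant of the same form, and hence non-zero.
\end{proof}

\begin{prop}\label{prop:volume}
If $k>\rho$, then $N_k(u)\asymp N^{**}(u)\asymp\|u\|_2$ on $L^2(\Omega)$. In particular, $\kappa(u)\leq\lfloor\rho\rfloor+1$ for all $u\in L^2(\Omega)$.
\end{prop}
\begin{proof}
Let $Q=[0,h)^d$, let $I$ be the set of $x\in\Z^d$ for which $hx+Q$ meets $\Omega$, and let $J_0$ be the set of $y\in\Z^d$ with $hy+Q\subset\Sigma$. Both boundaries are null sets, so $\#I\leq k\,\#J_0$ for small $h$. Choose $J\subset\{1,\ldots,k\}\times J_0$ with $\#J=\#I$, and choose real numbers $t_{i,z}$, finitely many of them non-zero, for which the matrix in Lemma \ref{lem:toeplitz} is invertible. Set $c_i=\sum_zt_{i,z}\delta_{hz}$.

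Extend $u$ by zero. For $w\in Q$, define the values $p_i(hy+w)$, $(i,y)\in J$, by solving
\[
\sum_{(i,y)\in J}t_{i,x-y}\,p_i(hy+w)=u(hx+w),\qquad x\in I,
\]
and set $p_i=0$ elsewhere. Then $u=\sum_ic_i*p_i$ in $\Omega$, also after restricting the $c_i$ to $\Omega_\Sigma$. The matrix depends on neither $w$ nor $u$, so $\|p_i\|_2\lesssim\|u\|_2$. Hence $N_k(u)\lesssim\|u\|_2$, and the remaining inequalities were noted above.
\end{proof}

\subsection{The nuclear norm prior}

Next we identify $N_\nu$ with the norm of the Fourier algebra on $\Omega$,
\[
\|u\|_A=\inf\Big\{\sum_{n\in\Z^d}|\hat v(n)|\;\Big|\; v\in L^2(\T^d),\ v=u\text{ in }\Omega\Big\}\in[0,\infty].
\]

\begin{prop}\label{prop:one}
For all $u\in L^2(\Omega)$ we have $N_1(u)\lesssim\|u\|_A\asymp N_\nu(u)$. In particular, $N_\nu(u)<\infty$ implies $\kappa(u)=1$.
\end{prop}
\begin{proof}
If $C=\sum_i\sigma_i\,c_i\otimes p_i$ is a singular value decomposition, the Cauchy--Schwarz inequality gives $\|\hat KC\|_A\leq\sum_i\sigma_i$. Hence $(1-\nu)\eta\|u\|_A\leq N_\nu(u)$.

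For the other bounds we follow \cite{Bang,Nazarov}. Let $v$ extend $u$ with $S=\sum_n|\hat v(n)|<\infty$. Set $t_n=|\hat v(n)|^{1/2}$ and $f_n=\chi_\Sigma\re e_n$. The numbers $\|f_n\|_2^2$ are positive and tend to $|\Sigma|/2$, so their infimum $\beta$ is positive. For signs $s\in\{\pm1\}^{\Z^d}$, the series $p_s=\sum_ns_nt_nf_n$ converges in $L^2(\Sigma)$ uniformly in $s$, and $\|p_s\|_2^2\leq S$. By compactness, some $p=p_s$ has maximal norm. Changing one sign gives $\|p-2s_nt_nf_n\|_2\leq\|p\|_2$, and therefore
\[
|\hat p(n)|\geq|(p,f_n)|\geq\beta t_n\qquad\text{for all }n.
\]
Define $\hat c(n)=\hat v(n)/\hat p(n)$ if $t_n>0$, and $\hat c(n)=0$ otherwise. Then $c$ is real, $v=c*p$, and $\|c\|_\M\leq\|c\|_2\leq S^{1/2}/\beta$. The rank-one tensor $c|_{\Omega_\Sigma}\otimes p$ shows that $N_1(u)$ and $N_\nu(u)$ are at most $S/\beta$.
\end{proof}

\section{The lower bound}\label{sec:lower}

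\subsection{Measures at dyadic scales}

As a first step, we describe the Fourier coefficients of a measure on the disjoint boxes
\[
F_j=\Z^d\cap[2^j,2^{j+1})^d,\qquad \#F_j=2^{jd},\qquad j\in\N.
\]
Fix $\epsilon\in(0,\frac14)$ and $\psi\in C_c^\infty((1-\epsilon,2+\epsilon)^d)$ with $0\leq\psi\leq1$ and $\psi=1$ on $[1,2]^d$. Constants may depend on these choices. By Poisson summation, the kernels $H_j=\sum_n\psi(2^{-j}n)e_n$ satisfy, for each fixed $r>0$,
\begin{equation}\label{eq:kernel}
|H_j(x)|+2^{-j}|\nabla H_j(x)|\lesssim2^{jd}(1+2^j|x|)^{-r}.
\end{equation}
Let $P_j=\lceil(1+2\epsilon)2^j\rceil\leq2^{j+1}$ and let $G_j\subset\T^d$ be the grid of spacing $1/P_j$. The cell of $x\in G_j$ is $x+[0,1/P_j)^d$. For $S\subset G_j$ and $\mu\in\M(\T^d)$, define $\mu^{j,S}\in\Cx^{F_j}$ by
\[
\mu^{j,S}(n)=P_j^{-d}\sum_{x\in S}(H_j*\mu)(x)\,e_{-n}(x).
\]
This vector lies in the space $E_j(S)$ spanned by the vectors $(e_{-n}(x))_{n\in F_j}$, $x\in S$, which has complex dimension at most $\#S$.

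Distinct points of $\Z^d\cap2^j(1-\epsilon,2+\epsilon)^d$ are incongruent modulo $P_j$. Discrete Fourier inversion and Parseval's identity thus give
\begin{gather}
\mu^{j,G_j}=\hat\mu|_{F_j},\qquad \|\mu^{j,S}\|_{\ell^2(F_j)}^2\leq P_j^{-d}\sum_{x\in S}|H_j*\mu(x)|^2,\label{eq:sampling}\\
P_j^{-d}\sum_{x\in G_j}|H_j*\mu(x)|^2=\sum_n\psi(2^{-j}n)^2|\hat\mu(n)|^2\lesssim2^{jd}\|\mu\|_\M^2.\label{eq:parseval}
\end{gather}
The first lemma counts the degrees of freedom of a measure with known support.

\begin{lem}\label{lem:support}
For every compact $Z\subset\T^d$ there are sets $Z_j\subset G_j$ with $\limsup_jP_j^{-d}\#Z_j\leq|Z|$ such that all $\mu\in\M(\T^d)$ supported in $Z$ satisfy
\[
\|\hat\mu-\mu^{j,Z_j}\|_{\ell^2(F_j)}\lesssim2^{-j(d+1)}\|\mu\|_\M.
\]
\end{lem}
\begin{proof}
Take $Z_j=\{x\in G_j\mid\dist(x,Z)\leq2^{-j/2}\}$. The corresponding cells lie in neighborhoods shrinking to $Z$, which gives the bound on $\#Z_j$. For $x\in G_j\setminus Z_j$, estimate \eqref{eq:kernel} with $r=4d+2$ yields $|H_j*\mu(x)|\lesssim2^{-j(d+1)}\|\mu\|_\M$. Now apply \eqref{eq:sampling} to $G_j\setminus Z_j$.
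\end{proof}

The second lemma applies to arbitrary measures. It controls the errors at all scales together, which is what allows us to reach the critical smoothness.

\begin{lem}\label{lem:sparse}
For every $\mu\in\M(\T^d)$ there are sets $S_j\subset G_j$ with $\#S_j\leq\epsilon P_j^d$ such that
\[
\sum_{j\geq1}\|\hat\mu-\mu^{j,S_j}\|_{\ell^2(F_j)}^2\lesssim\|\mu\|_\M^2.
\]
\end{lem}
\begin{proof}
Let $x_j(y)\in G_j$ be the point whose cell contains $y$, and consider the vector-valued operators
\[
T_J\mu(y)=\big(H_j*\mu(x_j(y))\big)_{j=1}^J.
\]
Each frequency belongs to the spectrum of at most two kernels $H_j$. By the identity in \eqref{eq:parseval}, $T_J$ has norm at most $\sqrt2$ from $L^2(\T^d)$ to $L^2(\T^d;\ell^2)$. Its kernel is $\mathbf k(y,z)=(H_j(x_j(y)-z))_{j\leq J}$. Since $|x_j(y)-y|\leq\sqrt d\,2^{-j}$, estimate \eqref{eq:kernel} gives
\[
\|\nabla_z\mathbf k(y,z)\|_{\ell^2}\lesssim\sum_j2^{j(d+1)}(1+2^j|y-z|)^{-d-2}\lesssim|y-z|^{-d-1}.
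\]
By Proposition \ref{prop:cz} in the appendix, $T_J$ is of weak type $(1,1)$, uniformly in $J$. This extends to measures, since convolving $\mu$ with a de la Vall\'ee Poussin kernel of high degree does not change $T_J\mu$. Letting $J\to\infty$, we find $\lambda\lesssim\|\mu\|_\M$ such that
\[
Y=\Big\{y\in\T^d\;\Big|\;\sum_{j\geq1}|H_j*\mu(x_j(y))|^2\leq\lambda^2\Big\}
\]
has measure at least $1-\epsilon/2$.

Let $S_j$ consist of the grid points whose cell has more than half of its measure outside $Y$. Then $\#S_j\leq\epsilon P_j^d$, and
\[
\sum_jP_j^{-d}\sum_{x\in G_j\setminus S_j}|H_j*\mu(x)|^2\leq2\int_Y\sum_j|H_j*\mu(x_j(y))|^2\,dy\leq2\lambda^2.
\]
The assertion follows from \eqref{eq:sampling}.
\end{proof}

\subsection{Images with few atoms}

We can now prove the central estimate. We write $\dist_1$ for the distance in the $\ell^1$ norm.

\begin{prop}\label{prop:main}
Let $k<\rho$. There are $\gamma\in(0,1)$, $j_0\in\N$ and sets $V_j\subset\Cx^{F_j}$, $j\geq j_0$, depending only on $\Omega$, $\Sigma$ and $k$, with the following properties.
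\begin{enumerate}[(i)]
\item Each $V_j$ is closed under multiplication by scalars. It is the union of at most $2^{k2^{(j+1)d}}$ ranges of polynomial maps of degree at most two, each in at most $(1-\gamma)2^{jd}$ complex variables.
\item With $D_j(u)=\dist_1(\hat u|_{F_j},V_j)$, every $u\in L^2(\T^d)$ satisfies
\begin{equation}\label{eq:main}
\sum_{j\geq j_0}D_j(u)\lesssim N_k(u)+\|u\|_{L^2(\T^d)}.
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
Set $\gamma=(|\Omega|-k|\Sigma|)/2>0$, and choose $\epsilon$ so small that
\[
(1-2\gamma+k\epsilon)(1+2\epsilon)^d<1-\gamma.
\]
Let $Z_j$ and $Z_j'$ be the sets of Lemma \ref{lem:support} for $\T^d\setminus\Omega$ and $\overline\Sigma$, respectively. Define $V_j$ as the union of the sets
\[
\Big\{\tilde w+\sum_{i=1}^k\tilde c_i\,\tilde p_i\;\Big|\;\tilde w\in E_j(Z_j),\ \tilde c_i\in E_j(S^i),\ \tilde p_i\in E_j(Z_j')\Big\}
\]
over all $S^1,\ldots,S^k\subset G_j$ of size at most $\epsilon P_j^d$, where products are taken entrywise. There are at most $2^{kP_j^d}$ such choices. For each of them, the number of parameters is at most
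\[
\#Z_j+k\,\#Z_j'+k\epsilon P_j^d\leq\big(1-|\Omega|+k|\Sigma|+k\epsilon+o(1)\big)P_j^d.
\]
This proves (i) for sufficiently large $j_0$.

For (ii), suppose that $u=\sum_{i=1}^kc_i*p_i$ in $\Omega$ and let $R=\sum_i\|c_i\|_\M\|p_i\|_2$. The function $w=u-\sum_ic_i*p_i$ on $\T^d$ vanishes in $\Omega$ and satisfies $\|w\|_1\leq\|u\|_2+R$. With $S_j^i$ the sets of Lemma \ref{lem:sparse} for $c_i$, put
\[
\tilde w_j=w^{j,Z_j},\qquad\tilde c_{i,j}=c_i^{j,S_j^i},\qquad\tilde p_{i,j}=p_i^{j,Z_j'}.
\]
Then $\tilde w_j+\sum_i\tilde c_{i,j}\tilde p_{i,j}\in V_j$. Writing $\|\cdot\|$ for the norm of $\ell^2(F_j)$, we obtain
\[
D_j(u)\leq2^{jd/2}\|\hat w-\tilde w_j\|+\sum_i\|\tilde c_{i,j}\|\,\|\hat p_i-\tilde p_{i,j}\|+\sum_i\|\hat c_i-\tilde c_{i,j}\|\,\|\hat p_i\|.
\]
By \eqref{eq:sampling} and \eqref{eq:parseval}, $\|\tilde c_{i,j}\|\lesssim2^{jd/2}\|c_i\|_\M$. Lemma \ref{lem:support} therefore bounds the first two terms by a constant times $2^{-j}(\|u\|_2+R)$. For the third term, note that $\sum_j\|\hat p_i\|_{\ell^2(F_j)}^2\leq\|p_i\|_2^2$. By the Cauchy--Schwarz inequality in $j$ and Lemma \ref{lem:sparse}, its sum over $j$ is at most a constant times $R$. Taking the infimum over all representations gives \eqref{eq:main}.
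\end{proof}

It remains to show that random vectors are far from $V_j$. The parameters describing $V_j$ are unbounded, so we count sign patterns instead of using a net in parameter space.

\begin{lem}\label{lem:smallball}
For $b\geq1$ and $\gamma\in(0,1)$ there is $\delta>0$ with the following property. Let $V\subset\R^N$ be a union of at most $b^N$ ranges of polynomial maps $\R^m\to\R^N$ of degree at most two, where $1\leq m\leq(1-\gamma)N$. Then a standard Gaussian vector $g\in\R^N$ satisfies
\[
\Prob\big(\dist_1(g,V)<\delta N\big)\leq2e^{-N}.
\]
\end{lem}
\begin{proof}
We take $\delta=1/L$ with $L\in\N$, and use that an $\ell^1$ ball of radius $rN$ has volume $(2rN)^N/N!\leq(2er)^N$. The cubes $z+[0,1)^N$, $z\in\Z^N$, that meet $\{\|y\|_1\leq4N\}$ are contained in $\{\|y\|_1\leq5N\}$. Hence there are at most $(10e)^N$ of them. Divide each into half-open cells of side $1/L$.

Fix such a cube and one of the maps $f$. If $f(t)$ lies in the cube, its cell is determined by which of the $NL$ polynomials $f_i-z_i-l/L$, $1\leq i\leq N$, $0\leq l<L$, are non-negative at $t$. By Proposition \ref{prop:warren}, the range of $f$ meets at most
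\[
(8eNL/m)^m\leq(8e^2)^NL^{(1-\gamma)N}
\]
cells of the cube.

If $\|g\|_1\leq3N$ and $\dist_1(g,V)<N/L$, then $g$ is within $\ell^1$ distance $2N/L$ of the lower corner of one of the cells just counted. The Gaussian density is at most one, so this event has probability at most
\[
b^N(10e)^N(8e^2)^NL^{(1-\gamma)N}(4e/L)^N=(320e^4bL^{-\gamma})^N.
\]
This is at most $e^{-N}$ for $L$ large in terms of $b$ and $\gamma$. Finally, $\mathbb E e^{|g_1|}\leq2e^{1/2}$ implies $\Prob(\|g\|_1>3N)\leq e^{-N}$.
\end{proof}

From now on, let $(g_n)_{n\in\Z^d}$ satisfy $g_{-n}=\overline{g_n}$, where $g_0$ and the real and imaginary parts of one $g_n$ from each pair $\pm n\neq0$ are independent standard normal variables. For $k<\rho$ there is then $\delta>0$ such that, for all $j\geq j_0$ and all weights $a_n\geq0$,
\begin{equation}\label{eq:far}
\Prob\Big(\dist_1\big((a_ng_n)_{n\in F_j},V_j\big)<\delta\,2^{jd}\min_{n\in F_j}a_n\Big)\leq2\exp(-2^{jd}).
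\end{equation}
Indeed, if the minimum is positive, dividing the coordinates by $a_n$ preserves property (i) of Proposition \ref{prop:main}, and Lemma \ref{lem:smallball} applies with $N=2\cdot2^{jd}$ and $b=2^{k2^d}$.

\subsection{Gaussian textures and differentiable images}

Let $a:[0,\infty)\to[0,\infty)$ be non-increasing with $\sum_na(|n|)^2<\infty$. The associated Gaussian texture is
\begin{equation}\label{eq:texture}
u_a=\sum_{n\in\Z^d}a(|n|)\,g_ne_n,
\end{equation}
which almost surely belongs to $L^2(\T^d)$.

\begin{prop}\label{prop:gauss}
If $\sum_na(|n|)<\infty$, then almost surely $N_\nu(u_a)<\infty$ and $\kappa(u_a)=1$. If $\sum_na(|n|)=\infty$, then almost surely
\[
\rho\leq\kappa(u_a)\leq\lfloor\rho\rfloor+1.
\]
\end{prop}
\begin{proof}
In the first case, $\sum_n|\hat u_a(n)|$ has finite expectation and Proposition \ref{prop:one} applies. In the second case, fix $k<\rho$. By \eqref{eq:far} and the Borel--Cantelli lemma, almost surely
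\begin{equation}\label{eq:scales}
D_j(u_a)\geq\delta\,2^{jd}a(\sqrt d\,2^{j+1})\qquad\text{for all large }j.
\end{equation}
Up to a constant, the right-hand side dominates the sum of $a(|n|)$ over $\sqrt d\,2^{j+1}\leq|n|<\sqrt d\,2^{j+2}$. Hence $\sum_jD_j(u_a)=\infty$, and \eqref{eq:main} gives $N_k(u_a)=\infty$. The upper bound is Proposition \ref{prop:volume}.
\end{proof}

\begin{rem}[Optimality of the nuclear norm prior]
Let $\rho>1$, and consider any prior, convex or not, that is finite only on images with fewer than $\rho$ atoms. By Proposition \ref{prop:one}, $N_\nu$ is such a prior. By Proposition \ref{prop:gauss}, whenever any such prior is finite on $u_a$ with positive probability, $N_\nu$ is finite on $u_a$ almost surely. On these textures, nothing is lost by excluding singular coefficient images.
\end{rem}

Next we locate the threshold for deterministic images in the plane. By $C^1(\overline\Omega)$ and $C^{1,\alpha}(\overline\Omega)$ we denote the restrictions of the corresponding spaces on $\T^2$, with the quotient norms.

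\begin{prop}\label{prop:c1}
Let $d=2$. Every $u\in C^{1,\alpha}(\overline\Omega)$, $0<\alpha\leq1$, has $\kappa(u)=1$. All $u\in C^1(\overline\Omega)$ outside a meager set satisfy $\rho\leq\kappa(u)\leq\lfloor\rho\rfloor+1$.
\end{prop}
\begin{proof}
Since $C^{1,\alpha}(\T^2)\subset H^{1+\alpha/2}(\T^2)$, the Cauchy--Schwarz inequality gives $\|u\|_A<\infty$ in the first case, and Proposition \ref{prop:one} applies.

For the second assertion, fix $k<\rho$. We first construct, for any $J\geq j_0$ and $m\in\N$, a trigonometric polynomial $w$ with
\begin{equation}\label{eq:perturbation}
\|w\|_{C^1}\lesssim1,\qquad\sum_{j=J}^{J+m-1}D_j(w)\geq\tfrac12\delta\sqrt m,
\end{equation}
where the constant is independent of $J$ and $m$. Consider
\[
v=m^{-1/2}\sum_{j=J}^{J+m-1}4^{-j}\sum_{n\in F_j}2\re(g_ne_n).
\]
At each point, $\nabla v$ is a centered Gaussian vector of uniformly bounded variance, so $\mathbb E\|\nabla v\|_4^4\lesssim1$. By Markov's inequality and \eqref{eq:far}, some realization satisfies $\|\nabla v\|_4\lesssim1$ and $D_j(v)\geq\delta m^{-1/2}$ for $J\leq j<J+m$. For $\lambda>0$, Lemma \ref{lem:truncation} provides $w$ with $\|\nabla w\|_\infty\lesssim\lambda$ and $\|\nabla(v-w)\|_2\lesssim\lambda^{-1}$. Moreover,
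\[
\sum_{j=J}^{J+m-1}|D_j(v)-D_j(w)|\leq\sum_{j=J}^{J+m-1}2^j\|\hat v-\hat w\|_{\ell^2(F_j)}\leq\sqrt m\,\|\nabla(v-w)\|_2.
\]
Fix $\lambda$, independently of $J$ and $m$, such that the last norm is at most $\delta/2$. Subtracting the mean of $w$ and convolving with a de la Vall\'ee Poussin kernel of high degree gives \eqref{eq:perturbation}.

The functional $\Phi=\sum_{j\geq j_0}D_j$ is lower semi-continuous on $C^1(\T^2)$. If $u_0$ is a trigonometric polynomial and $t>0$, choose $J$ such that $\hat u_0$ vanishes on $F_j$ for $j\geq J$. Then $\Phi(u_0+tw)\geq t\delta\sqrt m/2$, with $m$ arbitrary. Thus $\{\Phi>T\}$ is open and dense for every $T$.

Now let $R>0$ and let $U\subset C^1(\overline\Omega)$ be open and non-empty. Its preimage under restriction contains an open ball $U'$. For large $T$, estimate \eqref{eq:main} shows that $N_k>R$ on the non-empty open set $U'\cap\{\Phi>T\}$. Restriction is an open map, so $\{N_k\leq R\}$ is nowhere dense in $C^1(\overline\Omega)$. We conclude by taking the union over $R\in\N$ and $k<\rho$ and using Proposition \ref{prop:volume}.
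\end{proof}

\subsection{Relaxation gap and approximation rates}

Estimate \eqref{eq:main} is quantitative, and so it also applies at finite resolution. Let $\Gamma_k(\Lambda)$ be the supremum of $N_k(u)-N^{**}(u)$ over all real trigonometric polynomials with frequencies $|n|_\infty\leq\Lambda$ and $\|u\|_{L^2(\T^d)}\leq1$.

\begin{prop}\label{prop:gap}
If $k>\rho$, then $\Gamma_k$ is bounded. If $k<\rho$, then $\Gamma_k(\Lambda)\asymp\Lambda^{d/2}$ as $\Lambda\to\infty$.
\end{prop}
\begin{proof}
Proposition \ref{prop:volume} gives the first claim, and shows that $N^{**}\lesssim1$ on the images considered. Proposition \ref{prop:one} gives $N_k(u)\lesssim\|u\|_A\lesssim\Lambda^{d/2}$. For the lower bound, let $2^{j+1}\leq\Lambda<2^{j+2}$ and $v=\sum_{n\in F_j}2\re(g_ne_n)$. For large $j$, Markov's inequality and \eqref{eq:far} yield a realization with $\|v\|_2\leq3\cdot2^{jd/2}$ and $D_j(v)\geq\delta2^{jd}$. By \eqref{eq:main}, $u=v/\|v\|_2$ satisfies $N_k(u)+1\gtrsim2^{jd/2}$.
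\end{proof}

The obstruction also persists if images need only be approximated.

\begin{prop}\label{prop:rate}
Let $k<\rho$, $0<\alpha<d/2$ and $a(t)=(1+t)^{-\alpha-d/2}$. Let $\mathcal N$ be any of $N_k$, $N_\nu$ and $\|\cdot\|_A$. Then almost surely, as $R\to\infty$,
\[
\inf\big\{\|u_a-v\|_{L^2(\Omega)}\;\big|\;\mathcal N(v)\leq R\big\}\asymp R^{-2\alpha/(d-2\alpha)},
\]
with constants that may depend on the realization.
\end{prop}
\begin{proof}
Since $N_k\lesssim\|\cdot\|_A\asymp N_\nu$, it suffices to prove the upper bound for $\|\cdot\|_A$ and the lower bound for $N_k$. By the strong law of large numbers, almost surely $\sum_{|n|_\infty<2^j}|g_n|^2\lesssim2^{jd}$ for all $j$. Summing over dyadic shells shows that the truncation $v_j$ of \eqref{eq:texture} to $|n|_\infty<2^j$ satisfies $\|v_j\|_A\lesssim2^{j(d/2-\alpha)}$ and $\|u_a-v_j\|_2\lesssim2^{-j\alpha}$. This is the upper bound.

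Now let $N_k(v)\leq R$ with $R\geq\|u_a\|_2$, and extend $v$ by $u_a$ outside $\Omega$. Then $\|v\|_{L^2(\T^d)}\leq2R$. By \eqref{eq:scales} and \eqref{eq:main}, for all large $j$,
\[
2^{j(d/2-\alpha)}\lesssim D_j(u_a)\leq D_j(v)+2^{jd/2}\|u_a-v\|_{L^2(\Omega)}\lesssim R+2^{jd/2}\|u_a-v\|_{L^2(\Omega)}.
\]
Choose the smallest $j$ for which $2^{j(d/2-\alpha)}$ exceeds a sufficiently large fixed multiple of $R$. The term $R$ can then be absorbed, and $\|u_a-v\|_{L^2(\Omega)}\gtrsim2^{-j\alpha}\gtrsim R^{-2\alpha/(d-2\alpha)}$.
\end{proof}

\section{Two atoms for a disk}\label{sec:disk}

Cutting the boundary of a disk into arcs that fit into $\Sigma$ uses more and more atoms as $\Sigma$ shrinks. However, arcs with different normal lines occupy different directions in frequency, so they can be stored in a common atom and separated again by the coefficient image. Opposite arcs share their normal line, which is why our construction uses two atoms. We write $B_r$ for the closed ball of radius $r$ around the origin. The facts (S1)--(S3) on symbols are listed in the appendix.

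We will use that any ball $B_r$ supports a smooth function $\varphi$ with $\hat\varphi>0$ everywhere. An example is a Gaussian multiplied by the autocorrelation of a small bump function.

\begin{lem}\label{lem:factor}
Let $\tau>0$, let $\omega:\R\to\R$ be smooth with $\omega(t)=|t|$ for $|t|\geq1$, and set $q_0(t)=(1+t^2)^{\tau/2}e^{2\pi i\omega(t)}$. There is a function $q:\R\to\Cx$ such that $q-q_0$ is a Schwartz function, $q$ is the Fourier transform of a distribution supported in $[-2,2]$, $\inf|q|>0$, and $1/q$ is the Fourier transform of an $L^1$ function.
\end{lem}
\begin{proof}
By (S2), there is a function $q_1$ with the first two properties. Take $\varphi\in C_c^\infty(-2,2)$ with $\hat\varphi>0$. The smooth curve $q_1/\hat\varphi$ misses some $\zeta\in\Cx$, so $q=q_1-\zeta\hat\varphi$ has no real zero. Since $|q_0|\geq1$, it follows that $\inf|q|>0$ and that $1/q-1/q_0$ is a Schwartz function. Finally, $1/q_0(t)=e^{-2\pi it}b_+(t)+e^{2\pi it}b_-(t)$ with symbols $b_\pm$ of order $-\tau$, and (S1) applies.
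\end{proof}

\begin{prop}\label{prop:ball}
For every atom domain $\Sigma$ and every ball $B\subset\Omega$, we have $\kappa(\chi_B)\leq2$.
\end{prop}
\begin{proof}
Fix $\epsilon>0$ such that $\Sigma$ contains a translate of $B_{5\epsilon}$. By translation invariance on $\T^d$, it suffices to represent $\chi_{B_R}$, with $R$ the radius of $B$, by two atoms supported in $B_{5\epsilon}$. Constants may depend on $R$ and $\epsilon$.

\emph{Approximation by a sum of segments.} The function $R|\xi|$ is a multiple of $\int_{S^{d-1}}|\theta\cdot\xi|\,d\theta$. For any $\epsilon'>0$, Riemann sums therefore give vectors $v_1,\ldots,v_L$ such that $h(\xi)=\sum_l|v_l\cdot\xi|$ differs from $R|\xi|$ by at most $\epsilon'|\xi|$. If $|\theta|=1$ and $z\in\partial h(\theta)$, then $|z|\leq R+\epsilon'$ and $z\cdot\theta\geq R-\epsilon'$, so that $|z-R\theta|^2\leq4R\epsilon'+\epsilon'^2$. We can thus arrange that
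\begin{equation}\label{eq:subgradient}
\partial h(\theta)\subset R\theta+B_\epsilon\qquad\text{whenever }|\theta|=1.
\end{equation}
Take $q$ from Lemma \ref{lem:factor} with $\tau=1/(4L)$. Let $f(\xi)=b(\xi)e^{-2\pi iR|\xi|}$ be as in (S3), so that $\hat\chi_{B_R}=\re f$ for $|\xi|\geq1$, and define
\[
W(\xi)=f(\xi)\prod_{l=1}^Lq(v_l\cdot\xi).
\]
For large $|\xi|$ we have $|\xi|^{-(d+1)/2}\lesssim|W(\xi)|\lesssim|\xi|^{-d/2-1/4}$. In particular, $W\in L^2(\R^d)$.

\emph{The atom.} Fix a unit vector $\theta$, and set
\[
I=\{l\mid v_l\cdot\theta=0\},\qquad z=\sum_{l\notin I}\sgn(v_l\cdot\theta)\,v_l,\qquad Y=\sum_{l\in I}[-v_l,v_l].
\]
Then $\partial h(\theta)=z+Y$. As $Y=-Y$, inclusion \eqref{eq:subgradient} gives $|z-R\theta|\leq\epsilon$ and $Y\subset B_\epsilon$. On a narrow closed cone around $\theta$ we have $|v_l\cdot\xi|\gtrsim|\xi|$ for $l\notin I$. There, consequently,
\[
f(\xi)\prod_{l\notin I}q(v_l\cdot\xi)=\tilde b(\xi)\,e^{-2\pi i(R|\xi|-z\cdot\xi)},
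\]
where $\tilde b$ satisfies symbol estimates and the gradient of $R|\xi|-z\cdot\xi$ has length at most $2\epsilon$. Multiply this function by a smooth cut-off that is homogeneous of degree zero and supported in the cone. By (S2), the inverse Fourier transform of the product is a distribution supported in $B_{3\epsilon}$ plus a Schwartz function. The remaining factors, those with $l\in I$, amount to convolution with a distribution supported in $2Y\subset B_{2\epsilon}$.

Summing over a finite partition of unity on the sphere, we obtain a distribution $p$ supported in $B_{5\epsilon}$ such that $\hat p-W$ is a Schwartz function. In particular, $p$ is a complex $L^2$ function. Let $\varphi$ be smooth and supported in $B_{5\epsilon}$ with $\hat\varphi>0$. Replacing $p$ by $p-\zeta\varphi$, with $\zeta$ outside a countable set, we may also assume that $\hat p(n)\neq0$ for all $n\in\Z^d$. Then $|\hat p(n)|\gtrsim(1+|n|)^{-(d+1)/2}$.

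\emph{The coefficient image.} Write $1/q=\hat w$ with $w\in L^1(\R)$. Push $w(t)\,dt$ forward to $\T^d$ under each map $t\mapsto tv_l$ and convolve the results. This gives a finite complex measure $\mu$ with $\hat\mu(n)W(n)=f(n)$. Define $\hat c(0)=|B_R|/\hat p(0)$ and $\hat c(n)=f(n)/\hat p(n)$ for $n\neq0$. The differences
\[
\hat c(n)-\hat\mu(n)=\hat\mu(n)\,\frac{W(n)-\hat p(n)}{\hat p(n)},\qquad n\neq0,
\]
decay faster than any power of $|n|$. Hence $c$ is the sum of $\mu$ and a smooth function.

The Fourier coefficients of $c*p$ are even in $n$, so their real parts are the Fourier coefficients of $\re(c*p)$. By construction, these real parts are $\hat\chi_{B_R}(n)$. Therefore
\[
\chi_{B_R}=\re(c*p)=(\re c)*(\re p)-(\im c)*(\im p).\qedhere
\]
\end{proof}

\begin{rem}[Constraints on the atoms]\label{rem:constraints}
Suppose that the atoms must satisfy $Mp=0$ for a bounded linear map $M:L^2(\Sigma)\to\R^m$, such as the moment conditions of \cite{CHP}. This can only increase $N_k$, so the lower bounds persist. The upper bounds on $\kappa$ persist as well. To see this, apply them on a Lipschitz domain $\Sigma'\Subset\Sigma$ with $(\lfloor\rho\rfloor+1)|\Sigma'|>|\Omega|$, and consider one summand $c*p$ on $\R^d$. For small $z\neq0$, some non-zero $\vartheta=\sum_{l=0}^m\vartheta_l\delta_{lz}$ satisfies $\vartheta*p\in\ker M$. Inverting $\sum_l\vartheta_lX^l$ as a formal Laurent series gives a locally finite measure $\vartheta'$ on $\Z z$ with $\vartheta'*\vartheta=\delta_0$. Then $c*p=(c*\vartheta')*(\vartheta*p)$, and $c*\vartheta'$ has finite mass on $\Omega_\Sigma$.
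\end{rem}

\section{Discussion}

For square integrable atoms, the volume ratio $\rho$ marks a sharp transition in the convolutional lasso model. Above it, the model represents every image and its prior is equivalent to the $L^2$ norm. Below it, the convex relaxation has an unbounded gap, and additional atoms neither enlarge the class of representable textures \eqref{eq:texture} nor improve the rates in Proposition \ref{prop:rate}. In these two respects the nuclear norm prior of \cite{CHP} cannot be improved. What it does miss are structured images such as the disk, which has at most two atoms but is discontinuous and so has infinite $N_\nu$.

Our results concern the continuous model with measure-valued coefficients and no stride. They do not describe the atoms returned by a minimizer, and the coefficient images constructed for the disk are not finite sums of peaks. Two questions remain open. If $\rho$ is an integer, our bounds leave the values $\rho$ and $\rho+1$, although $\rho$ is clearly correct when translates of $\Sigma$ tile $\Omega$. We also do not know whether a single small atom suffices for the disk.

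\appendix
\section{Appendix: Classical tools}

\noindent\textbf{Sign patterns.} The following bound is \cite[Theorem 3]{Warren}.

\begin{prop}\label{prop:warren}
Let $f_1,\ldots,f_s$ be real polynomials of degree at most $D\geq1$ in $m\leq s$ variables. Then at most $(4eDs/m)^m$ vectors in $\{\pm1\}^s$ are of the form $(\sgn f_i(t))_i$ with $t\in\R^m$.
\end{prop}

The same bound holds for the number of sets $\{i\mid f_i(t)\geq0\}$. Indeed, choose one point $t$ for each such set and add a sufficiently small positive constant to all $f_i$.

\medskip
\noindent\textbf{Singular integrals.} We use the vector-valued Calder\'on--Zygmund theorem in the following form, see \cite[Chapter I]{Stein}. No regularity in $y$ is required.

\begin{prop}\label{prop:cz}
Let $Tf(y)=\int_{\T^d}\mathbf k(y,z)f(z)\,dz$, where $\mathbf k$ is bounded, measurable, smooth in $z$, and takes values in a Hilbert space $H$. Suppose that $T:L^2(\T^d)\to L^2(\T^d;H)$ has norm at most $b$ and that $\|\nabla_z\mathbf k(y,z)\|\leq b|y-z|^{-d-1}$. Then, with $b_d$ depending only on $d$,
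\[
|\{y\mid\|Tf(y)\|_H>\lambda\}|\leq b_d\,b\,\|f\|_1/\lambda\qquad\text{for all }f\in L^1(\T^d),\ \lambda>0.
\]
\end{prop}

We also recall that de la Vall\'ee Poussin kernels on $\T^d$ are real trigonometric polynomials of $L^1$ norm at most $3^d$ whose Fourier coefficients equal one on a prescribed bounded set.

\medskip
\noindent\textbf{Lipschitz truncation.} The next lemma is a standard form of the truncation in \cite{AF}.

\begin{lem}\label{lem:truncation}
For $v\in C^1(\T^2)$ and $\lambda>0$ there is a Lipschitz function $w$ on $\T^2$ with $\|\nabla w\|_\infty\lesssim\lambda$ and $\|\nabla(v-w)\|_2\lesssim\lambda^{-1}\|\nabla v\|_4^2$.
\end{lem}
\begin{proof}
Let $v^*$ be the Hardy--Littlewood maximal function of $|\nabla v|$, and let $O=\{v^*>\lambda\}$. The maximal inequality gives $|O|\lesssim\lambda^{-4}\|\nabla v\|_4^4$. By the pointwise estimate $|v(x)-v(y)|\lesssim|x-y|(v^*(x)+v^*(y))$, see \cite{Hajlasz}, the restriction of $v$ to $\T^2\setminus O$ has Lipschitz constant $\lesssim\lambda$. Let $w$ be an extension with the same constant. Then $\nabla w=\nabla v$ almost everywhere outside $O$, so $\|\nabla(v-w)\|_2\lesssim\|\nabla v\|_4|O|^{1/4}+\lambda|O|^{1/2}$.
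\end{proof}

\noindent\textbf{Symbols.} A symbol of order $r$ is a smooth function $b:\R^d\to\Cx$ with $|\partial^\beta b(\xi)|\lesssim(1+|\xi|)^{r-|\beta|}$ for each multi-index $\beta$. The following standard facts come from dyadic decomposition, integration by parts, and the asymptotic expansion of Bessel functions, respectively; see \cite[Chapters VI, VIII and IX]{Stein}.
\begin{itemize}
\item[(S1)] A symbol of negative order is the Fourier transform of an $L^1$ function.
\item[(S2)] Let $b$ be a symbol that vanishes near the origin and is supported in a closed cone. Let $\Psi$ be real, smooth away from the origin and positively homogeneous of degree one, with $|\nabla\Psi|\leq r$ on the cone. For every $r'>r$, the inverse Fourier transform of $be^{-2\pi i\Psi}$ is the sum of a distribution supported in $B_{r'}$ and a Schwartz function.
\item[(S3)] For $|\xi|\geq1$ one has $\hat\chi_{B_R}(\xi)=\re(b(\xi)e^{-2\pi iR|\xi|})$. Here $b$ is a radial symbol of order $-(d+1)/2$ that vanishes near the origin and satisfies $|b(\xi)|\gtrsim|\xi|^{-(d+1)/2}$ for large $|\xi|$.
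\end{itemize}

\end{document}
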